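# A Globally Convergent and Asymptotically Minimax Velocity–Gravity Observer for Optical-Flow Visual-Inertial Odometry in Scenes of Bounded Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a Riccati observer that estimates body-frame velocity and gravity from optical flow and bias-free IMU data. The flow enters linearly, and the gain is built from the estimated direction of motion instead of the measured one. The speed is assumed bounded and the motion persistently exciting. The unknown scene ranges stay away from zero and below a known bound, but otherwise vary arbitrarily. With exact measurements, the unregularized observer converges exponentially from every initial estimate. We then add white noise of intensities $\sigma$, $\sigma_a$ and $\sigma_\omega$ to the flow, accelerometer and gyroscope, with $\sigma_a\le\sigma$ and $\sigma\sigma_\omega/\sigma_a^2$ fixed. When $\sigma\sigma_a$ is small, the mean-square velocity error becomes and remains $O(\sigma\sigma_a)$, from every initial estimate and however large $\sigma$ is. If near-zero parallax is rare, the observer attains the local minimax risk of this instantaneous-flow model, with the exact constant, as $\sigma\sigma_a$ and $\sigma_a/\sigma$ tend to zero.

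## I. Introduction

Visual-inertial odometry (VIO) recovers the motion of a vehicle from a camera and an inertial measurement unit (IMU). A VIO estimator should converge without a good initial guess, and it should then be as accurate as the sensor noise permits.

Existing methods tend to address one of these requirements. Extended Kalman filters [1] and sliding-window optimizers [2] are built on a noise model, but they rely on local linearization. Nonlinear observers offer global or almost-global convergence, which is proved for exact measurements [3], [4], [5].

Optical flow leads to particularly small observers. Bouazza, Berkane, Hua and Hamel [6] extract the velocity direction from the flow and feed it to a globally exponentially stable Riccati observer for velocity and gravity. Abi et al. [7] and Bouazza, Berkane and Hamel [8] remove the extraction step by using one constraint per feature. In all three designs the output matrix is computed from the measured flow, so noise is mistaken for excitation. This is the mechanism behind the bias of pseudo-linear bearing filters [9]. Section VI shows that it leaves an error floor even with a perfect IMU.

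Several remedies are known in neighbouring problems. For a single flow field or image pair, bias can be removed by renormalization [10], and Zeng et al. [11] attain the Cramér–Rao bound as the number of points grows. In bearings-only tracking, predicted bearings are used as instrumental variables [12], [13], or the filter gain is modified [14]. The extended Kalman filter is efficient at small noise under suitable hypotheses [15], and it can be linearized about a global observer [16]. To our knowledge, no recursive monocular visual-inertial estimator has been proved both globally convergent and statistically optimal.

This paper proves both properties for one observer, assuming persistent excitation and a known bound on the scene range. We borrow the instrumental-variable idea and project each flow vector onto the normal of its *predicted* epipolar plane. The Riccati equation then depends on the estimate, so its observability cannot be assumed. The key step is an inequality showing that either the prediction inherits the excitation of the true motion, or a Lyapunov function drops by a definite amount. The unknown ranges act only as an increase of the loop gain, which the Kalman gain margin [17] absorbs. The results are as follows.

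- With exact measurements, the unregularized observer converges globally at an exponential rate (Theorem 1).
- With white noise on all three sensors, the error obeys a global, time-uniform moment bound. The flow noise may be arbitrarily strong if the IMU is accurate enough (Theorem 2).
- In the accurate-IMU limit, and if near-zero parallax is rare, no estimator has a smaller worst-case error over the admissible scenes, in any component of velocity or gravity (Theorem 3).

The optimality statement concerns instantaneous flow with unrelated ranges, which is the information used in [6] and [8]. It does not cover estimators that exploit feature tracks.

Section II collects notation and tools, and Section III states the problem. Section IV presents the observer and its stability analysis, and Section V proves optimality. Section VI gives an analytical comparison with earlier observers, and Section VII concludes.

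## II. Preliminaries

### A. Mathematical notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order on symmetric matrices. For $b\in\mathbb R^3$, $b^\times$ is the cross-product matrix and $\bar\pi_b=|b|^2I_3-bb^\top$. For $b\ne0$, $\pi_b=\bar\pi_b/|b|^2$. Vectors of $\mathbb R^6$ are split as $\zeta=(\zeta_1,\zeta_2)$ with $\zeta_j\in\mathbb R^3$, and

$$A=\begin{bmatrix}0&I_3\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}I_3&0\end{bmatrix}.$$

A dot denotes differentiation in the physical time $t$, and a prime differentiation in a slow time $\tau$ defined in Section III. Stochastic integrals are Itô integrals, $\langle M\rangle$ is the quadratic variation of $M$, and $\mathcal F_\tau$ is the filtration of the noise.

### B. Relevant facts on Riccati equations and estimation

For bounded measurable $S(\tau)\succeq0$ and $J(\tau)\succeq0$, consider

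$$P'=AP+PA^\top+S-PH^\top JHP. \tag{1}$$

Let $|y|^2_{S^{-1}}=\sup_p(2p^\top y-p^\top Sp)$, which is infinite if $y$ is outside the range of $S$. The energy of an absolutely continuous path $\zeta$ on $[\tau_0,\tau_1]$ is

$$\mathcal E(\zeta)=\int_{\tau_0}^{\tau_1}\big(|\zeta'-A\zeta|^2_{S^{-1}}+\zeta_1^\top J\zeta_1\big)\,d\tau. \tag{2}$$

The first lemma is the classical least-squares interpretation of (1); see [18].

**Lemma 1.** *If $P\succeq0$ solves (1) and $u\in\mathbb R^6$, then*

$$u^\top P(\tau_1)u=\max_\zeta\big\{2u^\top\zeta(\tau_1)-|\zeta(\tau_0)|^2_{P(\tau_0)^{-1}}-\mathcal E(\zeta)\big\}, \tag{3}$$

*and the maximum is attained by a Lipschitz path.*

*Proof.* Let $p'=-(A-PH^\top JH)^\top p$ with $p(\tau_1)=u$. Then

$$(2p^\top\zeta-p^\top Pp)'=2p^\top(\zeta'-A\zeta)-p^\top Sp+2(HPp)^\top J\zeta_1-(HPp)^\top J(HPp).$$

The right side is at most the integrand of (2), so integration gives "$\ge$" in (3). Equality holds for $\zeta=Pp$, which satisfies $\zeta'=A\zeta+Sp$. ∎

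**Definition 1.** $J$ is *$c$-exciting* on an interval $\mathcal T$ if $\int_{\mathcal T}w^\top Jw\,d\tau\ge c\,(\sup_{\mathcal T}|w|^2+|w'|^2)$ for every affine function $w:\mathcal T\to\mathbb R^3$.

The next lemma is a quantitative form of the uniform observability arguments in [3].

**Lemma 2.** *Let $J\preceq\bar jI_3$ and $S\preceq\bar sI_6$.*

1. *If $\int_\tau^{\tau+T}J\succeq\beta I_3\succ0$ for all $\tau$, then $J$ is $c$-exciting on every interval of length $L$, where $L,c>0$ depend only on $T,\beta,\bar j$.*
2. *If $J$ is $c$-exciting on $[\tau_1-L,\tau_1]$, then every path on this interval satisfies $\sup|\zeta|^2\le\bar p\,\mathcal E(\zeta)$, and every solution $P\succeq0$ of (1) on it satisfies $P(\tau_1)\preceq\bar pI_6$. The constant $\bar p$ depends only on $L,c,\bar j,\bar s$.*

*Proof.* 1) Take the interval to be $[0,L]$ with $L\ge2T$. For any $s$,

$$\int_s^{s+T}w^\top Jw\,d\tau\ge\tfrac\beta2|w(s)|^2-\bar jT^3|w'|^2.$$

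Adding the cases $s=0$ and $s=L-T$ gives the lower bound $\frac\beta4|w(0)|^2+\big(\frac\beta8(L-T)^2-2\bar jT^3\big)|w'|^2$. It suffices to take $L$ large.

2) Let $(w,w')$ be the solution of $\zeta'=A\zeta$ that agrees with $\zeta$ at $\tau_1$. By variation of constants, $\sup|\zeta-(w,w')|^2\le C\mathcal E(\zeta)$. Hence $\int w^\top Jw\le C\mathcal E(\zeta)$, and Definition 1 gives the first claim. For $|u|=1$, (3) then gives $u^\top P(\tau_1)u\le\max_{\mathcal E\ge0}(2\sqrt{\bar p\mathcal E}-\mathcal E)=\bar p$. ∎

We also use the van Trees inequality [19] in the following form. Suppose a deterministic signal $o_\vartheta$ is observed in unit Gaussian white noise, and $\vartheta\mapsto o_\vartheta$ is $C^1$ from $[-\bar\vartheta,\bar\vartheta]$ into $L^2$. The Fisher information is $\mathrm{FI}(\vartheta)=\|\partial_\vartheta o_\vartheta\|_{L^2}^2$. For any $C^1$ scalar function $\psi$ and any estimator $\hat\psi$,

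$$\sup_\vartheta\mathbb E_\vartheta(\hat\psi-\psi(\vartheta))^2\ge\frac{(\mathrm{av}\,\partial_\vartheta\psi)^2}{\mathrm{av}\,\mathrm{FI}+\pi^2/\bar\vartheta^2}\ge2\inf\partial_\vartheta\psi-\sup\mathrm{FI}-\frac{\pi^2}{\bar\vartheta^2}. \tag{4}$$

Here $\mathrm{av}$ is the average under the density $\bar\vartheta^{-1}\cos^2(\pi\vartheta/2\bar\vartheta)$. The second step uses $a^2/b\ge2a-b$ for $b>0$.

## III. Problem Description

Let $R\in\mathbf{SO}(3)$ be the attitude of the camera-IMU frame and $v$ the velocity expressed in that frame. Let $g$ be the inertial gravity vector, with known norm $g_0$, and set $\gamma=R^\top g$. Then

$$\dot R=R\omega^\times,\qquad\dot v=-\omega^\times v+a+\gamma, \tag{5}$$

where the angular velocity $\omega$ and the specific acceleration $a$ are locally bounded.

The camera measures the spherical flow in $n$ known unit directions $b_i(t)$. The static point seen in direction $b_i(t)$ has unknown inverse range $\lambda_i(t)$, so its flow is $-\lambda_i\pi_{b_i}v-\omega^\times b_i$ [8]. Points need not be tracked, and $b_i,\lambda_i$ are only required to be measurable. In integrated form, the gyroscope, accelerometer and flow outputs are

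$$\begin{aligned}d\Theta&=\omega\,dt+\sigma_\omega dB_\omega,\qquad dU=a\,dt+\sigma_a dB_a,\\ dF_i&=-(\lambda_i\pi_{b_i}v+\omega^\times b_i)\,dt-\sigma\pi_{b_i}G_i\,dB_i.\end{aligned} \tag{6}$$

The processes $B_\omega,B_a,B_1,\dots,B_n$ are independent standard Brownian motions in $\mathbb R^3$. The matrices $G_i(t)$ are unknown and satisfy $\|G_i\|\le1$. They allow anisotropic flow errors, such as those caused by the aperture problem. A *scenario* is a deterministic choice of the motion, the $\lambda_i$ and the $G_i$. The derotated flow is

$$dY_i:=b_i^\times d\Theta-dF_i=\lambda_i\pi_{b_i}v\,dt+\sigma\pi_{b_i}G_i\,dB_i+\sigma_\omega b_i^\times dB_\omega. \tag{7}$$

**Assumption 1.** There are constants $\bar v,\bar\lambda$ and known measurable functions $\ell_i(t)\ge0$ such that $|v|\le\bar v$ and $\ell_i\le\lambda_i\le\bar\lambda$.

For instance, $\ell_i=1/r_{\max}$ if the scene lies within distance $r_{\max}$, while $\ell_i=0$ discards a measurement. Enlarging $\bar\lambda$ if necessary, we suppose that $2\ell_i\le\bar\lambda$.

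**Assumption 2.** There are $T,\mu>0$ such that, for all $t\ge0$,

$$\frac1T\int_t^{t+T}\mathcal M\,ds\succeq\mu I_3,\qquad\mathcal M:=R\sum_i\ell_i^2(b_i^\times v)(b_i^\times v)^\top R^\top. \tag{8}$$

This is the excitation condition of [7], [8], with $\ell_i$ in place of $\lambda_i$. It follows from the condition on the velocity direction in [6] if the speed is bounded away from zero and $\sum_i\ell_i^2b_ib_i^\top$ is uniformly positive definite.

In fixed units, we describe the three noise intensities by

$$\epsilon=\frac{\sigma_a}{\sigma},\qquad h=\sigma\sigma_a,\qquad q=\frac{\sigma\sigma_\omega}{\sigma_a^2}. \tag{9}$$

Equivalently, $\sigma^2=h/\epsilon$, $\sigma_a^2=h\epsilon$ and $\sigma_\omega^2=q^2h\epsilon^3$. The parameter $\epsilon$ will be the observer bandwidth, and $h$ the order of the velocity variance. We assume $\epsilon\le1$ and set $\tau=\epsilon t$. We keep $q>0$ fixed, so that both inertial sensors contribute to the error at leading order. Improving the IMU for a given camera, however noisy, sends both $\epsilon$ and $h$ to zero.

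## IV. Proposed Observer Design

### A. Body-frame velocity and gravity estimation

Let $\hat v$ and $z$ denote the estimates of $v$ and $\gamma$. Given a regularization parameter $\nu>0$, define

$$N_i=\pi_{b_i}-\frac{\hat p_i\hat p_i^\top}{\max(|\hat p_i|^2,\nu^2)},\qquad\hat p_i=\pi_{b_i}\hat v. \tag{10}$$

When $|\hat p_i|\ge\nu$, this is the orthogonal projector onto the line spanned by $b_i^\times\hat v$. The drift of $N_i\,dY_i$ is then exactly $\lambda_iN_i(v-\hat v)\,dt$, whatever the size of the error.

The observer runs in a frame $Q\in\mathbf{SO}(3)$ propagated by the gyroscope. With $\Delta=\mathrm{diag}(I_3,\epsilon I_3)$, it reads

$$\begin{aligned}dQ&=Q\,d\Theta^\times-\sigma_\omega^2Q\,dt,\\ d\hat x&=A\hat x\,dt+H^\top Q\,dU+\epsilon\Delta PH^\top Q\sum_i\ell_iN_i\,dY_i,\\ \dot P&=\epsilon\,(AP+PA^\top+S-PH^\top JHP),\end{aligned} \tag{11}$$

with outputs $\hat v=Q^\top\hat x_1$ and $z=Q^\top\hat x_2$. The first equation is the Itô form of ordinary attitude integration. For a tuning parameter $\delta\in(0,1]$, the weights are

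$$\begin{gathered}J=Q\sum_i\ell_i^2N_iQ^\top,\qquad S=\mathrm{diag}(I_3,\Gamma),\\ \Gamma=q^2g_0^2\Big(I_3-\frac{\hat x_2\hat x_2^\top}{\max(|\hat x_2|^2,g_0^2)}\Big)+\delta I_3.\end{gathered} \tag{12}$$

The initial values $Q(0)$, $\hat x(0)$ and $P(0)\succeq I_6$ are deterministic and otherwise arbitrary. In this section, $c$ and $C$ denote positive constants that depend only on $n,\bar v,\bar\lambda,g_0,T,\mu,q,\delta$.

The matrices (10) satisfy

$$0\preceq N_i\preceq\pi_{b_i},\qquad\operatorname{tr}N_i\ge1,\qquad\hat v^\top N_i\hat v\le\nu^2. \tag{13}$$

With exact measurements we also allow $\nu=0$, and let $N_i$ be any symmetric matrix satisfying (13). This agrees with (10) unless $\hat p_i=0$. The resulting differential inclusion is upper semicontinuous in the state with compact convex values, so it has solutions [20].

Two bounds on $P$ hold without any excitation. Since $S\succeq\delta I_6$, the largest eigenvalue $\kappa$ of $P^{-1}$ obeys $\kappa'\le2\kappa-\delta\kappa^2+n\bar\lambda^2$. Also, $P'\preceq AP+PA^\top+CI_6$. Therefore

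$$P\succeq cI_6,\qquad\|P(\tau)\|\le C(1+\|P(s)\|)(1+\tau-s)^3\quad(s\le\tau). \tag{14}$$

In particular, solutions do not explode. For $\nu>0$ the coefficients of (11) are locally Lipschitz, so there is a unique strong solution.

Set $x=(Qv,Q\gamma)$ and $\tilde Q=QR^\top$. The next lemma transfers excitation from the true motion to the estimate-dependent matrix $J$.

**Lemma 3 (inherited excitation).** *Under Assumptions 1 and 2 there are constants $L,c_0,\bar p>0$, independent of $\epsilon,h,\nu$, with the following property. If, on $\mathcal T=[\tau,\tau+2L]$,*

$$\int_{\mathcal T}x_1^\top Jx_1\le c_0\qquad\text{and}\qquad\sup_{\mathcal T}\|\tilde Q-\tilde Q(\tau)\|\le c_0,$$

*then $P\preceq\bar pI_6$ on $[\tau+L,\tau+2L]$.*

*Proof.* Let $w_1,w_2$ be orthonormal eigenvectors of $N_i$ in the plane $b_i^\perp$. For $u\in\mathbb R^3$,

$$u^\top b_i^\times v=\pm\big[(u^\top w_1)(v^\top w_2)-(u^\top w_2)(v^\top w_1)\big].$$

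For each $j\in\{1,2\}$, the square of this expression is at most $2|v|^2(u^\top w_j)^2+2|u|^2(v^\top w_j)^2$. Multiply by the corresponding eigenvalues and add. Since $\operatorname{tr}N_i\ge1$,

$$(u^\top b_i^\times v)^2\le2|v|^2\,u^\top N_iu+2|u|^2\,v^\top N_iv.$$

Summing with the weights $\ell_i^2$ gives

$$\tilde Q\mathcal M\tilde Q^\top\preceq2\bar v^2J+2(x_1^\top Jx_1)I_3. \tag{15}$$

A slow-time interval of length $T$ contains at least $1/(2\epsilon)$ disjoint windows of (8), so $\int\mathcal M\,d\tau\succeq(\mu T/2)I_3$ on it. By Lemma 2, there are $L,c_1$ such that $\mathcal M$ is $c_1$-exciting on every interval of length $L$. The same holds after conjugation by the constant rotation $\tilde Q(\tau)$.

By (15) and the hypotheses, $2\bar v^2J$ is then $(c_1-Cc_0)$-exciting on every subinterval of $\mathcal T$ of length $L$. Choose $c_0$ with $Cc_0\le c_1/2$ and apply item 2 of Lemma 2. ∎

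We now derive the error dynamics. From (5), (6) and (11),

$$dx=(Ax+H^\top Qa-\sigma_\omega^2x)\,dt-\sigma_\omega\begin{bmatrix}Qv^\times\\Q\gamma^\times\end{bmatrix}dB_\omega.$$

Thus the gyroscope noise multiplies the bounded true state, not the estimate. Define

$$e=h^{-1/2}\Delta^{-1}(x-\hat x),\qquad y=h^{-1/2}\hat x_1,\qquad K=Q\sum_i\ell_i\lambda_iN_iQ^\top.$$

Assumption 1 gives $K\succeq J$. Passing to slow time, and keeping the same symbols for the rescaled standard Brownian motions, we obtain the exact equation

$$de=\big(Ae-PH^\top K(e_1+y)+f\big)\,d\tau-dM-PH^\top dZ, \tag{16}$$

where $f=-q^2\epsilon\sqrt h\,(\epsilon x_1,x_2)$ and

$$\begin{aligned}dM&=H^\top Q\,dB_a+q\begin{bmatrix}\epsilon Qv^\times\\Q\gamma^\times\end{bmatrix}dB_\omega,\\ dZ&=Q\sum_i\ell_iN_i\,(G_i\,dB_i+q\epsilon^2b_i^\times dB_\omega).\end{aligned} \tag{17}$$

We write $\xi=P^{-1}e$, $V=e^\top P^{-1}e$ and $V_0=V(0)$.

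### B. Convergence with exact measurements

Without noise, $\epsilon\in(0,1]$ and $q>0$ are free tuning parameters. We then set $h=1$ in the definitions of $e$ and $y$. Equation (16) holds without $f$, $M$ and $Z$, and $\tilde Q$ is constant.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the measurements be exact. Suppose either that $\nu=0$, or that $|b_i^\times v|\ge2\nu$ whenever $\ell_i>0$. Then every solution of (11) satisfies*

$$|v-\hat v|^2+\epsilon^{-2}|\gamma-z|^2\le C\|P(0)\|\,V_0\exp(CV_0-c\epsilon t)\qquad\text{for all }t\ge0.$$

*Proof.* We first check that $\hat v^\top N_i\hat v\le\frac14v^\top N_iv$ when $\ell_i>0$. The left side vanishes unless $|\hat p_i|<\nu$. In that case put $\beta=1-|\hat p_i|^2/\nu^2$. Then $N_i\succeq\beta\pi_{b_i}$, and $\hat v^\top N_i\hat v=\beta|\hat p_i|^2\le\frac14\beta|\pi_{b_i}v|^2$, as required.

By the Cauchy–Schwarz inequality, $\tilde v=v-\hat v$ satisfies $\tilde v^\top N_iv\ge0$. Since $\lambda_i\ge\ell_i$,

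$$\begin{aligned}V'&=-\xi^\top S\xi+\sum_i\big(\ell_i^2\,\tilde v^\top N_i\tilde v-2\ell_i\lambda_i\,\tilde v^\top N_iv\big)\\&\le-\xi^\top S\xi-\sum_i\ell_i^2\big(v^\top N_iv-\hat v^\top N_i\hat v\big)\le-\xi^\top S\xi-\tfrac34x_1^\top Jx_1.\end{aligned}$$

Divide the slow time axis into windows of length $2L$. The hypothesis of Lemma 3 can fail on at most $4V_0/(3c_0)$ of them. On the second half of each remaining window, $V'\le-(\delta/\bar p)V$. Hence $V(\tau)\le CV_0\exp(CV_0-c\tau)$.

Every time $\tau$ comes at most $C(1+V_0)$ after either time zero or a time at which $P\preceq\bar pI_6$. By (14), $\|P(\tau)\|\le C\|P(0)\|(1+V_0)^3$. The claim follows from $|e|^2\le\|P\|V$. ∎

**Remark 1.** The rate is independent of the initial error, but the overshoot is not. This is weaker than the uniform exponential stability in [6]–[8]. The benefit of the new gain appears under noise.

### C. Global stability under noise

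**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $h_0\in(0,1]$ and $C$, depending only on $n,\bar v,\bar\lambda,g_0,T,\mu,q,\delta$, such that the following holds whenever $\epsilon\le1$ and $0<\nu\le h\le h_0$. For every initial condition and every*

$$t\ge t_0:=\frac C\epsilon\big(1+V_0+\log\det P(0)\big),$$

*one has $\mathbb E\big[|e|^4+\|P\|^2\big]\le C$. In particular,*

$$\mathbb E|v-\hat v|^2\le C\sigma\sigma_a,\qquad\mathbb E|\gamma-z|^2\le C\sigma_a^3/\sigma.$$

*Proof.* The difficulty is that $P$ is random and has no a priori uniform upper bound. We control $P$ and $e$ together by adding $\log\det P$ to $V$, a device from the analysis of stochastic least squares [21].

*Step 1: dissipation.* Put $D=\xi^\top S\xi+e_1^\top Je_1$. Since $N_i^2\preceq N_i$, (17) gives $\langle M\rangle'\preceq CI_6$ and $\langle Z\rangle'\preceq(1+nq^2)J$. Also $|f|\le C$, and $y^\top Ky\le Ch$ by (13). By Itô's formula, the drift of $V$ is

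$$-\xi^\top S\xi+e_1^\top Je_1-2e_1^\top K(e_1+y)+2\xi^\top f+\mathcal R.$$

By (14), the second-order term satisfies

$$\mathcal R\le2\operatorname{tr}(P^{-1}\langle M\rangle')+2\operatorname{tr}(PH^\top\langle Z\rangle'H)\le C+k_0\operatorname{tr}(PH^\top JH),$$

with $k_0=2(1+nq^2)$. Use $K\succeq J$ together with

$$-2e_1^\top Ky\le\tfrac12e_1^\top Ke_1+2y^\top Ky,\qquad2\xi^\top f\le\tfrac12\xi^\top S\xi+C.$$

This yields

$$dV\le\big(C-\tfrac12D+k_0\operatorname{tr}(PH^\top JH)\big)\,d\tau+dm,$$

where $dm=-2\xi^\top dM-2e_1^\top dZ$ and $\langle m\rangle'\le C_1D$.

Set $\theta=1/(4C_1)$, $k=\max(k_0,2/\theta)$ and $W=V+k\log\det P$. Because $(\log\det P)'=\operatorname{tr}(P^{-1}S)-\operatorname{tr}(PH^\top JH)$,

$$dW\le(C_2-\tfrac12D)\,d\tau+dm. \tag{18}$$

Fix $\tau$ and put $\tau_+=\tau+2L$. For a stopping time $\rho\in[\tau,\tau_+]$, let

$$X_\rho=\exp\Big(\theta W(\tau_+)-\theta W(\rho)+\frac\theta4\int_\rho^{\tau_+}D\Big).$$

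The process $\exp(2\theta m-2\theta^2\langle m\rangle)$ is a supermartingale. Therefore (18) gives

$$\mathbb E[X_\rho^2\mid\mathcal F_\rho]\le C_3^2,\qquad C_3:=\exp(2\theta C_2L). \tag{19}$$

*Step 2: contraction over one window.* Choose $d_1$ with $C_3\exp(-\theta d_1/4)\le1/4$, and define

$$\mathcal A_1=\Big\{\int_\tau^{\tau_+}D>d_1\Big\},\qquad\mathcal A_2=\Big\{\sup_{[\tau,\tau_+]}\|\tilde Q-\tilde Q(\tau)\|>c_0\Big\}.$$

In physical time, $d\tilde Q=\sigma_\omega Q\,dB_\omega^\times R^\top-\sigma_\omega^2\tilde Q\,dt$, and $\sigma_\omega^2/\epsilon\le q^2h$. Doob's inequality gives $\mathbb P(\mathcal A_2\mid\mathcal F_\tau)\le Ch$. Apply (19) with $\rho=\tau$, using the choice of $d_1$ on $\mathcal A_1$ and the Cauchy–Schwarz inequality on $\mathcal A_2$. For small $h_0$,

$$\mathbb E\big[\exp(\theta W(\tau_+))\mathbf 1_{\mathcal A_j}\mid\mathcal F_\tau\big]\le\tfrac14\exp(\theta W(\tau)),\qquad j=1,2.$$

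Now consider the complement of $\mathcal A_1\cup\mathcal A_2$. Since $x_1=\sqrt h\,(e_1+y)$, on this event

$$\int_\tau^{\tau_+}x_1^\top Jx_1\le2hd_1+Ch^2\le c_0,$$

provided $h_0$ is small. By Lemma 3, $P\preceq\bar pI_6$ on the second half of the window, and so $V\le\bar pD/\delta$ there. At some instant of that half, $D\le d_1/L$. At that instant,

$$W\le d_2:=\frac{\bar pd_1}{\delta L}+6k\log\bar p.$$

Let $\rho$ be the first time in the window at which $W\le d_2$, or $\tau_+$ if there is none. By (19), the event $\{W(\rho)\le d_2\}$ contributes at most $C_3\exp(\theta d_2)$ to the conditional expectation of $\exp(\theta W(\tau_+))$. Together with $\mathcal A_1$ and $\mathcal A_2$, this event covers all cases, so

$$\mathbb E\big[\exp(\theta W(\tau_+))\mid\mathcal F_\tau\big]\le\tfrac12\exp(\theta W(\tau))+C.$$

*Step 3: moments.* Iterating, and using (19) on an initial incomplete window, gives

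$$\mathbb E\exp(\theta W(\tau))\le C\,2^{-\tau/(2L)}\exp(\theta W(0))+C.$$

The right side is bounded by a constant for $\tau\ge\epsilon t_0$. Finally, $P\succeq cI_6$ and $k\theta\ge2$ imply $\|P\|^2\le C(\det P)^{k\theta}$. Hence $|e|^4+\|P\|^2\le\|P\|^2(V^2+1)\le C\exp(\theta W)$. ∎

**Remark 2.** With $P(0)=\Delta^{-2}/h$, one may take $t_0=C\big(1+|x(0)-\hat x(0)|^2+\log\frac1{h\epsilon}\big)/\epsilon$. A fixed initial error is thus forgotten in a logarithmic number of time constants.

**Remark 3.** The direction of $z$ gives the tilt, and $z$ can drive the attitude filter of [6]. Heading and absolute position remain unobservable. For $t\ge t_0$, the vector $Q(t)^\top\int_t^{t+s}\hat x_1$ estimates the displacement over $[t,t+s]$ in the body frame at time $t$. Its root-mean-square error is at most $C(\sqrt{\sigma\sigma_a}\,s+\sigma_\omega s^{3/2})$, by Theorem 2 and the bound $\mathbb E\|\tilde Q(t+s)-\tilde Q(t)\|^2\le6\sigma_\omega^2s$.

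## V. Minimax Optimality

### A. The optimal covariance

Fix the functions $b_i,\ell_i$ and a reference motion $(R^\circ,v^\circ)$ satisfying Assumptions 1 and 2. To identify the exact constant, we need near-zero parallax to be rare.

**Assumption 3.** As $r\to0$,

$$\varpi(r):=\sup_{t,i}\frac1T\,\mathrm{Leb}\big\{s\in[t,t+T]:\ell_i(s)>0,\ |b_i^\times v^\circ|(s)<r\big\}\to0.$$

This permits brief reversals of the motion and brief crossings of the focus of expansion.

Let $N_i^\circ$ be the orthogonal projector onto the span of $b_i^\times v^\circ$, and set

$$J^\circ=R^\circ\sum_i\ell_i^2N_i^\circ R^{\circ\top},\qquad S_\delta=\mathrm{diag}(I_3,\ q^2\bar\pi_g+\delta I_3).$$

Let $P^\star(\tau)$ solve (1) with weights $(S_0,J^\circ)$ and $P^\star(0)=0$. We write $\mathcal E_\delta$ for the energy (2) with weights $(S_\delta,J^\circ)$.

Let $\mathcal U_h$ be the class of all scenarios with

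$$\sup_t\big(\|R-R^\circ\|+|v-v^\circ|\big)\le h^{1/4},\qquad\ell_i\le\lambda_i\le\bar\lambda,\qquad\|G_i\|\le1.$$

For small $h$, these scenarios satisfy Assumptions 1 and 2 with $\bar v+1$ and $\mu/2$. Theorem 2, and its time $t_0$, are used below with these constants. For any estimator $(\hat v,z)$, define the normalized error

$$e^\circ=h^{-1/2}\big(R^\circ(v-\hat v),\ \epsilon^{-1}R^\circ(\gamma-z)\big).$$

**Theorem 3.** *Let the reference motion satisfy Assumptions 1–3, and fix $q>0$ and $\alpha>0$. For every sufficiently small $\delta>0$ there are $\epsilon_0,\Lambda>0$ such that, whenever $\epsilon,h\le\epsilon_0$, the following hold for every unit vector $u\in\mathbb R^6$.*

1. *In every scenario of $\mathcal U_h$ and from every initial condition, the observer (11) with $0<\nu\le h$ satisfies*
$$\mathbb E\big(u^\top e^\circ(t)\big)^2\le u^\top P^\star(\epsilon t)u+\alpha\qquad\text{for all }t\ge t_0+\Lambda/\epsilon.$$
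2. *For every $t\ge\Lambda/\epsilon$, every estimator based on the measurements (6) over $[0,t]$ satisfies*
$$\sup_{\mathcal U_h}\mathbb E\big(u^\top e^\circ(t)\big)^2\ge u^\top P^\star(\epsilon t)u-\alpha.$$
*This holds even if the estimator knows the reference motion, the noise covariances and the true initial state.*

The observer itself does not depend on the reference motion. The proof uses the following lemma, which shows that neither the initial covariance nor the parameter $\delta$ matters in the limit.

**Lemma 4.** *For each $\alpha>0$ there are $\Lambda_1\le\Lambda_0$ and $\delta_0>0$, independent of $\epsilon\le1$, with the following property. For $\tau_1\ge\Lambda_0$, let $P^\flat$ be the value at $\tau_1$ of the solution of (1) with weights $(S_0,J^\circ)$ that vanishes at $\tau_1-\Lambda_1$. Then*

$$P^\flat\preceq P^\star(\tau_1)\preceq P^\flat+\alpha I_6.$$

*Moreover, if $0<\delta\le\delta_0$, every solution $\bar P\succeq0$ of (1) with weights $(S_\delta,J^\circ)$ on $[\tau_1-\Lambda_0,\tau_1]$ satisfies $\bar P(\tau_1)\preceq P^\flat+\alpha I_6$.*

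*Proof.* The first inequality follows from (3) by extending paths by zero. Since $\mathcal E_\delta\le\mathcal E_0$, the other two follow once we show that

$$2u^\top\zeta(\tau_1)-\mathcal E_\delta(\zeta)\le u^\top P^\flat u+\alpha \tag{20}$$

for all unit vectors $u$ and all paths $\zeta$ on $[\tau_1-\Lambda_0,\tau_1]$. We may assume that the left side is nonnegative. In this proof $C$ is independent of $\delta,\Lambda_0,\Lambda_1$.

Along the reference motion $\bar v^2J^\circ\succeq\mathcal M$, so Lemma 2 applies on all intervals of a fixed length. Take $\Lambda_0$ larger than this length. Then $\mathcal E_\delta\le2|\zeta(\tau_1)|\le C\sqrt{\mathcal E_\delta}$, whence $\mathcal E_\delta\le C$. Covering the window by such intervals, each point at most twice, gives $\int|\zeta|^2\le C$.

The vertical component $\zeta_\parallel=g^\top\zeta_2/g_0$ satisfies $\int(\zeta_\parallel')^2\le\delta\mathcal E_\delta$. Therefore

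$$\sup\zeta_\parallel^2\le\frac1{\Lambda_0}\int\zeta_\parallel^2+2\int|\zeta_\parallel\zeta_\parallel'|\le C(\Lambda_0^{-1}+\sqrt\delta).$$

Let $\chi$ increase linearly from $0$ to $1$ on $[\tau_1-\Lambda_1,\tau_1]$, and put $\zeta^\flat=\chi\,(\zeta_1,\pi_g\zeta_2)$ there. Then $|\zeta^\flat(\tau_1)-\zeta(\tau_1)|\le\sup|\zeta_\parallel|$. For paths whose second block is orthogonal to $g$,

$$\mathcal E_0(\zeta)=\int\Big(|\zeta_1'-\zeta_2|^2+\frac{|\zeta_2'|^2}{q^2g_0^2}+\zeta_1^\top J^\circ\zeta_1\Big)d\tau. \tag{21}$$

Applying this to $\zeta^\flat$, the triangle inequality in $L^2$ gives

$$\sqrt{\mathcal E_0(\zeta^\flat)}\le(1+C\delta)\sqrt{\mathcal E_\delta(\zeta)}+C/\Lambda_1+\sqrt{\Lambda_1}\,\sup|\zeta_\parallel|.$$

Choose $\Lambda_1$ large, then $\Lambda_0$ large and $\delta_0$ small. Using $\zeta^\flat$ in formula (3) for $P^\flat$ proves (20). ∎

### B. Proof of Theorem 3

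It suffices to prove both items with a fixed multiple of $\alpha$ in place of $\alpha$. Take $\Lambda_1,\Lambda_0,\delta_0$ from Lemma 4, fix $\delta\le\delta_0$, and put $\tau_1=\epsilon t$. Below, $o(1)$ refers to $\epsilon,h\to0$. It is uniform in $u$, the scenario, the initial condition and the admissible $\tau_1$.

*Proof of item 1.* Let $\Lambda\ge\Lambda_0$ and $\tau_0=\tau_1-\Lambda$. Theorem 2 applies throughout $[\tau_0,\tau_1]$. Equations (11) are invariant under a constant rotation of $Q,\hat x_1,\hat x_2$ together with the corresponding conjugation of $P$. Applying the $\mathcal F_{\tau_0}$-measurable rotation $\tilde Q(\tau_0)^\top$, we may assume $\tilde Q(\tau_0)=I_3$.

*Step 1: a linear comparison system.* Let $\bar P$ solve (1) with weights $(S_\delta,J^\circ)$ and $\bar P(\tau_0)=P(\tau_0)$. Set

$$K^\circ=R^\circ\sum_i\ell_i\lambda_iN_i^\circ R^{\circ\top}\succeq J^\circ,\qquad A_c=A-\bar PH^\top K^\circ H.$$

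Let $\bar e$ solve $d\bar e=A_c\bar e\,d\tau-d\bar M-\bar PH^\top d\bar Z$ with $\bar e(\tau_0)=e(\tau_0)$, where

$$d\bar M=\begin{bmatrix}R^\circ dB_a\\ q\,g^\times R^\circ dB_\omega\end{bmatrix},\qquad d\bar Z=R^\circ\sum_i\ell_iN_i^\circ G_i\,dB_i.$$

These martingales are independent, with $\langle\bar M\rangle'=S_0$ and $\langle\bar Z\rangle'\preceq J^\circ$. Given $\mathcal F_{\tau_0}$, all coefficients are deterministic. Hence $\Sigma=\mathbb E[\bar e\bar e^\top\mid\mathcal F_{\tau_0}]$ and $\bar P$ satisfy

$$\begin{aligned}\Sigma'&\preceq A_c\Sigma+\Sigma A_c^\top+S_0+\bar PH^\top J^\circ H\bar P,\\ \bar P'&=A_c\bar P+\bar PA_c^\top+S_\delta+\bar PH^\top(2K^\circ-J^\circ)H\bar P.\end{aligned}$$

The forcing term of the second equation dominates that of the first. It follows that $\Sigma\preceq\bar P+ww^\top$, where $w'=A_cw$ and $w(\tau_0)=e(\tau_0)$.

Next, $(w^\top\bar P^{-1}w)'\le-\delta|\bar P^{-1}w|^2$, and by Lemma 2, $\bar P\preceq CI_6$ after a fixed time. Thus $|w(\tau_1)|^2\le CV(\tau_0)\exp(-c\Lambda)$. Theorem 2 and (14) give $\mathbb EV(\tau_0)\le C$. For large $\Lambda$, Lemma 4 therefore yields

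$$\mathbb E\big(u^\top\bar e(\tau_1)\big)^2\le u^\top P^\star(\tau_1)u+2\alpha. \tag{22}$$

We fix such a $\Lambda$.

*Step 2: the coefficients converge.* Consider the bounded process

$$\Xi=\|Q-R^\circ\|+\|S-S_\delta\|+\sum_i\ell_i\|N_i-N_i^\circ\|+\epsilon+h^{1/4}.$$

We claim that $\mathbb E\int_{\tau_0}^{\tau_1}\Xi\,d\tau=o(1)$. Doob's inequality for $\tilde Q$ and the definition of $\mathcal U_h$ give $\mathbb E\sup\|Q-R^\circ\|=o(1)$ on the window. The second term is small because $\Gamma$ is Lipschitz in $\hat x_2=\tilde Qg-\epsilon\sqrt h\,e_2$.

For the third term, Theorem 2 gives $\mathbb E|\hat v-v^\circ|\le Ch^{1/4}$. Where $|b_i^\times v^\circ|\ge r\ge2\nu$, one has $\|N_i-N_i^\circ\|\le C|\hat v-v^\circ|/r$. The remaining times with $\ell_i>0$ have slow-time measure at most $(\Lambda+T)\varpi(r)$. Letting $h\to0$ and then $r\to0$ proves the claim.

*Step 3: the errors converge.* Let $\mathcal A=\{|e(\tau_0)|+\|P(\tau_0)\|\le\varrho\}\in\mathcal F_{\tau_0}$. On $\mathcal A$, both $P$ and $\bar P$ are bounded over the window by a constant $C_\varrho$, as in (14), and $\bar e$ has bounded fourth moments. Gronwall's inequality gives $\sup\|P-\bar P\|\le C_\varrho\int\Xi$ on $\mathcal A$.

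Subtract the equation for $\bar e$ from (16), and note that $|f|+|Ky|\le C\sqrt h$. The Itô isometry gives

$$\mathbb E\,\mathbf 1_{\mathcal A}|e-\bar e|^2(\tau)\le C_\varrho\int_{\tau_0}^\tau\mathbb E\,\mathbf 1_{\mathcal A}\Big[|e-\bar e|^2+\big(\Xi+\|P-\bar P\|\big)^2(1+|\bar e|^2)\Big].$$

By Step 2 and the Cauchy–Schwarz inequality, the integral of the last term is $o(1)$. Gronwall's inequality then yields $\mathbb E\,\mathbf 1_{\mathcal A}|e-\bar e|^2(\tau_1)=o(1)$.

The moment bound of Theorem 2 gives $\mathbb E\,\mathbf 1_{\mathcal A^c}|e(\tau_1)|^2\le C\varrho^{-1/2}$. It also gives $\mathbb E|e^\circ-e|^2(\tau_1)=o(1)$, since $|e^\circ-e|\le\|Q-R^\circ\|\,|e|$. Choose $\varrho$ large and then $\epsilon_0$ small. Item 1 now follows from (22).

*Proof of item 2.* Let $\zeta$ attain the maximum in (3) for $u^\top P^\flat u$, and extend it by zero before $\tau_1-\Lambda_1$. Its energy is finite, so $\zeta_2\perp g$. Since it starts at zero and $\mathcal E_0(\zeta)\le2|\zeta(\tau_1)|$, we have

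$$\sup|\zeta|+\int|\zeta'|^2\,d\tau\le C,$$

where $C$ now depends on $\Lambda_1$. We turn $\zeta$ into a family of exact solutions of (5). Only times up to $t$ matter, and $\zeta$ may be held constant afterwards.

*Step 1: a least favourable family.* Fix $\bar\vartheta>0$ and $r\in(0,1/2]$. Let $\phi=\epsilon\sqrt h\,\zeta_2^\times g/g_0^2$, so that $g^\times\phi=\epsilon\sqrt h\,\zeta_2$. For $|\vartheta|\le\bar\vartheta$, set

$$R_\vartheta=\exp(\vartheta\phi^\times)R^\circ,\qquad v_\vartheta=v^\circ+\vartheta\sqrt h\,R^{\circ\top}\zeta_1,\qquad\gamma_\vartheta=R_\vartheta^\top g,$$

and define $\omega_\vartheta,a_\vartheta$ by (5). Take $G_i=I_3$ and

$$\lambda_{i,\vartheta}=\begin{cases}(1+r)\,\ell_i\,|\pi_{b_i}v^\circ|/|\pi_{b_i}v_\vartheta|&\text{if }|b_i^\times v^\circ|\ge r,\\ (1+r)\,\ell_i&\text{otherwise.}\end{cases}$$

In the first case, the magnitude of the translational flow carries no information about $\vartheta$. For small $h$, these scenarios belong to $\mathcal U_h$. They all share the same initial state and noise covariances.

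Differentiation gives the exact identities

$$\partial_\vartheta\gamma_\vartheta=\epsilon\sqrt h\,R_\vartheta^\top\zeta_2,\qquad\partial_\vartheta\omega_\vartheta=R_\vartheta^\top\dot\phi,\qquad|\dot\phi|=\epsilon^2\sqrt h\,|\zeta_2'|/g_0.$$

The quantity to be estimated is $\psi(\vartheta)=h^{-1/2}u^\top(R^\circ v_\vartheta,\ \epsilon^{-1}R^\circ\gamma_\vartheta)(t)$. It satisfies $\partial_\vartheta\psi=u^\top\zeta(\tau_1)+o(1)$, uniformly in $\vartheta$.

*Step 2: Fisher information.* The three sensors contribute additively. For the gyroscope, $dt/\sigma_\omega^2=d\tau/(q^2h\epsilon^4)$, so the contribution is exactly $\int|\zeta_2'|^2/(q^2g_0^2)\,d\tau$.

For the accelerometer, differentiate $a_\vartheta=\dot v_\vartheta+\omega_\vartheta^\times v_\vartheta-\gamma_\vartheta$. With $\omega^\circ$ the reference angular velocity,

$$\begin{aligned}\partial_\vartheta a_\vartheta&=\epsilon\sqrt h\,(R^{\circ\top}\zeta_1'-R_\vartheta^\top\zeta_2)+\sqrt h\,(\omega_\vartheta-\omega^\circ)^\times R^{\circ\top}\zeta_1+(\partial_\vartheta\omega_\vartheta)^\times v_\vartheta\\&=\epsilon\sqrt h\,\big[R^{\circ\top}(\zeta_1'-\zeta_2)+O(\epsilon)(1+|\zeta_2'|)\big].\end{aligned}$$

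This expression vanishes before $\tau_1-\Lambda_1$. Since $dt/\sigma_a^2=d\tau/(h\epsilon^2)$, the contribution is $\int|\zeta_1'-\zeta_2|^2d\tau+o(1)$.

For the camera, $dt/\sigma^2=d\tau/h$, so the rotational part of the flow is negligible. Where $|b_i^\times v^\circ|\ge r$,

$$\partial_\vartheta(\lambda_{i,\vartheta}\pi_{b_i}v_\vartheta)=\sqrt h\,\lambda_{i,\vartheta}N_{i,\vartheta}R^{\circ\top}\zeta_1.$$

Here $N_{i,\vartheta}=N_i^\circ+o(1)$ is the projector onto the span of $b_i^\times v_\vartheta$, and $\lambda_{i,\vartheta}=(1+r)\ell_i+o(1)$. The remaining times contribute at most $C\varpi(r)$.

Adding the three contributions and comparing with (21), we obtain

$$\sup_\vartheta\mathrm{FI}(\vartheta)\le\mathcal E_0(\zeta)+C\big(r+\varpi(r)\big)+o(1).$$

*Step 3: conclusion.* By (4), the worst-case risk is at least

$$2u^\top\zeta(\tau_1)-\mathcal E_0(\zeta)-C\big(r+\varpi(r)\big)-\pi^2/\bar\vartheta^2-o(1).$$

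The first two terms equal $u^\top P^\flat u$, which is at least $u^\top P^\star(\tau_1)u-\alpha$ by Lemma 4. Choose $r$ small, $\bar\vartheta$ large, and then $\epsilon_0$ small. ∎

**Remark 4.** Lemma 2 shows that $P^\star$ is uniformly bounded. For $\tau\ge1$, a small linear ramp in (3) shows that its velocity block and its horizontal gravity block are uniformly positive definite. For these components, $\alpha$ is therefore also a relative tolerance. In particular, the minimax mean-square error of each velocity component is of exact order $\sigma\sigma_a$ in this regime.

**Remark 5.** A loose range bound has a limited cost. Replacing $\ell_i$ by $\kappa\ell_i$, with $\kappa\ge1$, multiplies $\mathcal E_0$ by at most $\kappa^2$. By (3), a bound that is pessimistic by a factor $\kappa$ thus increases $P^\star$ by a factor of at most $\kappa^2$.

## VI. Comparison with Measured-Direction Observers

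The observers in [6]–[8] are nonlinear in the flow, so they are not defined for the white-noise model (6). We instead give a pathwise statement for bounded measurements. With an exact IMU, in inertial coordinates and at bandwidth $\epsilon$, their six-dimensional observers take the form

$$\dot{\hat x}=A\hat x+H^\top Ra-\epsilon\Delta PH^\top J_m\hat x_1. \tag{23}$$

Here $P$ solves (1) in slow time with a constant $S\succ0$ and a measured weight $J_m$. For [6] with unit output weight, $J_m=R\pi_{\eta_m}R^\top$, where $\eta_m$ is the measured velocity direction.

**Proposition 1.** *If $0\preceq J_m\preceq\bar jI_3$ and $P(0)\succeq I_6$, then every solution of (23) satisfies*

$$\limsup_{t\to\infty}\big(|v-\hat v|+\epsilon^{-1}|\gamma-z|\big)\ge c\,\limsup_{t\to\infty}\Big|\frac1t\int_0^tJ_mRv\,ds\Big|,$$

*where $c>0$ depends only on $S$ and $\bar j$.*

*Proof.* Let $x=(Rv,g)$, $e=\Delta^{-1}(x-\hat x)$ and $\xi=P^{-1}e$. Then

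$$\xi'=-A^\top\xi-P^{-1}S\xi+H^\top J_mx_1.$$

The first block of $A^\top\xi$ is zero, and $\|P^{-1}\|\le C$ as in (14). Integrating the first block gives

$$\Big|\int_0^\tau J_mx_1\Big|\le C\Big(|e(0)|+|e(\tau)|+\int_0^\tau|e|\Big).$$

Divide by $\tau$ and let $\tau\to\infty$. ∎

Suppose the error of $\eta_m$ is rotationally symmetric about the true direction and independent from frame to frame. Let $\beta>0$ be the mean squared sine of the error angle. Then $\mathbb E[\pi_{\eta_m}]v=\beta v$, and by the law of large numbers the lower bound is $c\beta$ times the norm of the mean inertial velocity, when that mean exists.

For a vehicle that makes steady progress, no reduction of the bandwidth removes this floor. For the observer (11) under the model (6), with $\sigma$ fixed, Theorem 2 bounds the same weighted error by $O(\sqrt\epsilon)$ in root mean square as $\epsilon\to0$.

## VII. Conclusions

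We proposed a Riccati observer for optical-flow VIO whose gain uses the predicted epipolar geometry. Under persistent excitation and a known range bound, its unregularized form converges globally with exact measurements. With white measurement noise and a sufficiently accurate IMU, it satisfies a global, time-uniform moment bound. If near-zero parallax is rare, its velocity and gravity errors match the minimax lower bound for instantaneous flow as $\sigma\sigma_a$ and $\sigma_a/\sigma$ tend to zero at fixed $q$. In this regime, global convergence costs no accuracy.

The results are analytical and have not been tested numerically. IMU biases, temporally correlated flow errors, and the additional information in feature tracks remain to be treated.

## References

[1] A. I. Mourikis and S. I. Roumeliotis, "A multi-state constraint Kalman filter for vision-aided inertial navigation," *Proc. IEEE ICRA*, 2007.

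[2] T. Qin, P. Li, and S. Shen, "VINS-Mono: A robust and versatile monocular visual-inertial state estimator," *IEEE Trans. Robotics*, vol. 34, 2018.

[3] T. Hamel and C. Samson, "Position estimation from direction or range measurements," *Automatica*, vol. 82, 2017.

[4] E. Bjørne, E. F. Brekke, T. H. Bryne, J. Delaune, and T. A. Johansen, "Globally stable velocity estimation using normalized velocity measurement," *Int. J. Robotics Research*, vol. 39, 2020.

[5] M. Boughellaba, A. Tayebi, J. R. Forbes, and S. Berkane, "Nonlinear observer design for visual-inertial odometry," arXiv:2601.07156, 2026.

[6] T. Bouazza, S. Berkane, M.-D. Hua, and T. Hamel, "Observer design for optical flow-based visual-inertial odometry with almost-global convergence," arXiv:2508.21163, 2025.

[7] A. Abi, M. Boughellaba, M. Wang, and A. Tayebi, "Reduced order observers for monocular visual inertial odometry," arXiv:2609.26612, 2026.

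[8] T. Bouazza, S. Berkane, and T. Hamel, "A geometric observer for visual-inertial odometry using optical-flow constraints," arXiv:2611.20098, 2026.

[9] V. J. Aidala and S. C. Nardone, "Biased estimation properties of the pseudolinear tracking filter," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 18, 1982.

[10] K. Kanatani, "3-D interpretation of optical flow by renormalization," *Int. J. Computer Vision*, vol. 11, 1993.

[11] G. Zeng, Q. Zeng, X. Li, B. Mu, J. Chen, L. Shi, and J. Wu, "Consistent and asymptotically statistically-efficient solution to camera motion estimation," arXiv:2403.01174, 2024.

[12] S. C. Nardone, A. G. Lindgren, and K. F. Gong, "Fundamental properties and performance of conventional bearings-only target motion analysis," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[13] N. H. Nguyen and K. Doğançay, "Improved pseudolinear Kalman filter algorithms for bearings-only target tracking," *IEEE Trans. Signal Process.*, vol. 65, 2017.

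[14] T. L. Song and J. L. Speyer, "A stochastic analysis of a modified gain extended Kalman filter with applications to estimation with bearings only measurements," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[15] J. Picard, "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM J. Appl. Math.*, vol. 51, 1991.

[16] T. A. Johansen and T. I. Fossen, "The eXogenous Kalman filter (XKF)," *Int. J. Control*, vol. 90, 2017.

[17] M. G. Safonov and M. Athans, "Robustness and computational aspects of nonlinear stochastic estimators and regulators," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[18] J. C. Willems, "Deterministic least squares filtering," *J. Econometrics*, vol. 118, 2004.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[20] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

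[21] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.
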